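\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corollary}{{\bf Corollary}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{assumption}{Assumption}

\newcommand{\BS}{\mathcal{BS}}
\newcommand{\BR}{\mathcal{BR}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\ind}[1]{1_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Delay Limits of Delivery Policies in Data Clusters with Finitely Many Files}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delay analyses of erasure-coded clusters usually let every request draw a fresh random set of servers, although a real cluster places each file once. Shah, Bouillard and Baccelli suggested that the difference is small when files outnumber servers by an order of magnitude. In the resulting symmetric model they reported delays that grow sub-logarithmically in the request size.

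We determine how many files are needed, in the following setting. A fixed load $\rho<1$ on $m$ FCFS servers comes from Poisson requests for $\Delta m$ equally popular files. Each file is coded into blocks of equal size by a fixed $(k+r,k)$ MDS code of rate $R<1$ and is placed at random. We measure the mean delay of one additional request of $K\le m-r$ chunks. For $\Delta$ above a constant depending on $\eps$, and with high probability over the placement, this delay is at least
\[
\frac{\log\log K}{\log(r+1)}+(R-\eps)\frac{\log K}{\log\Delta}-O(1)
\]
under every online delivery policy. Batch sampling satisfies the matching upper bound with coefficient $1+\eps$ in the second term. If $\Delta\ge\log^2m$, the coefficient $R$ is exact: a guarded form of batch sampling attains it at every load, and batch sampling itself attains it when $\rho<R$. Thus the symmetric model predicts the delay of batch sampling up to an additive constant exactly when $\Delta\ge K^{\Omega(1)}$. With a bounded number of files per server, no policy is sub-logarithmic.
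\end{abstract}

\section{Introduction}

A data cluster cuts each file into chunks, encodes them, and stores the code blocks on different servers. A download needs only some of the blocks, so the delivery policy can avoid the busiest servers. Shah, Bouillard and Baccelli \cite{SBB17} proved that doing so improves delays in the increasing convex order. For a class of file size distributions they bounded the mean delay by a multiple of the logarithm of the request size. Their simulations suggested that workload-aware policies do much better, with doubly logarithmic growth.

These results rest on a symmetry assumption \cite[Assumption~1]{SBB17}. The blocks are placed once, but the analysis draws a new placement for each request. The authors expect this to be accurate when there are an order of magnitude more files than servers.

To see what the assumption leaves out, suppose that there are $\Delta$ files per server, and that each file has $k$ chunks and $k+r$ blocks. A given file is requested at a rate of order $1/\Delta$. It therefore receives a burst of $n$ requests with probability about $\Delta^{-n}$. All these requests have the same $k+r$ servers to choose from, and some server gets $nk/(k+r)$ blocks or more. A large download that visits $K$ servers will run into such a burst when $\Delta^n$ is less than $K$. Does this cost add to the delay of the symmetric model, or is it hidden by that delay? Does a fixed placement have other, larger costs? How many files make the assumption safe? We answer these questions for a large request that arrives in a cluster loaded by small files.

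\underline{Contributions:} Fix $k,r\ge1$ and a load $\rho<1$, and write
\begin{equation}\label{eq:L}
R=\frac{k}{k+r},\quad L_1=\frac{\log\log K}{\log(r+1)},\quad L_2=\frac{\log K}{\log\Delta}.
\end{equation}
The files are equally popular and randomly placed, and every block takes one unit of time to serve. The large request has $K$ chunks, stored as $K+r$ blocks on distinct random servers, and does not contribute to the load. For $\Delta\ge\Delta_0(\eps)$, the following statements hold with high probability over the placement.

\begin{enumerate}
\item Under every online policy, the mean delay of the large request is at least $L_1+(R-\eps)L_2-O(1)$. So the two costs add (Theorem~\ref{thm:lower}).
\item Under batch sampling it is at most $L_1+(1+\eps)L_2+O(1)$ (Theorem~\ref{thm:BS}).
\item If $\Delta\ge\log^2m$, where $m$ is the number of servers, a guarded form of batch sampling achieves $L_1+(R+\eps)L_2+O(1)$. Batch sampling itself does so if also $\rho<R$. The best coefficient of $L_2$ is then the code rate (Theorem~\ref{thm:sharp}).
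\item In the symmetric model, batch sampling has delay $L_1+O(1)$. This prediction is correct up to an additive constant if and only if $\log\Delta=\Omega(\log K)$. It is correct to first order if and only if $\log\Delta\gg\log K/\log\log K$ (Corollary~\ref{cor:files}).
\end{enumerate}

A logarithmic lower bound also holds for every fixed $\Delta\ge1$, for instance $\Delta=10$, and for every evenly spread placement (Proposition~\ref{prop:any}). For such clusters no policy can improve on the logarithmic order of the bound in \cite{SBB17}. This does not contradict the theorems of \cite{SBB17}, which concern the symmetric model.

\underline{Related Work:} Fresh random placement is standard in the study of coded downloads and parallel jobs. It is used in the mean-field analysis of \cite{LRS16}, the independence bounds of \cite{WHJ19}, the asymptotic independence theorem of \cite{ShS21}, and the zero-delay results of \cite{WeW20}. Doubly logarithmic laws under fresh choices were proved by Azar et al.\ \cite{ABK99} for balls and bins, and by Luczak and McDiarmid \cite{LuM06} for queues. Park \cite{Par12} obtained the base $r+1$ for the static process that chooses $k$ out of $k+r$ bins.

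The closest earlier result is due to Kenthapadi and Panigrahy \cite{KeP06}. They place $m$ balls on a $\Delta$-regular graph with $m$ vertices, each ball going to the lighter end of a random edge. They bound the maximum load by $\log\log m+O(\log m/\log(\Delta/\log^4m))$, and give a lower bound of order $\log\log m+\log m/\log(\Delta\log m)$. The two-term shape of our law, and the role of repeated edges, thus already appear in their static problem. We treat queues over an unbounded time horizon, general codes and all online policies, and we identify the coefficient of the second term.

For queues with restricted choices, the mean-field limit is known to survive when degrees diverge and the graph is regular enough \cite{BMW19,RuM23}. These limits describe fixed queue lengths, whereas a large request sees the far tail. Goldsztajn and Ferragut \cite{GoF25} proved geometric lower bounds on queue length tails when connectivity is limited. We know of no earlier upper bound with a matching exponent, even for $k=r=1$. Agrawal et al.\ \cite{AKW24} study a fixed random replication under adversarial requests, with extra server speed and rare rejections. In their model the requests of one time step are for distinct chunks, which rules out the bursts that matter here.

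As for tools, we use the layered induction of \cite{ABK99}, and we combine exponential potentials with expansion as in \cite{PTW15}. The proof of Theorem~\ref{thm:sharp} traces a high workload backwards in time, in the spirit of witness trees \cite{Voc03}. The code rate enters through the potential of Lemma~\ref{lem:psi}.

\underline{Organization:} Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:BS} treats batch sampling, and Section~\ref{sec:sharp} gives the exact coefficient. Section~\ref{sec:regimes} derives the scaling regimes, and Section~\ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{System Model}\label{sec:model}

There are $m$ servers, each working in FCFS order at a rate of one block per unit of time. Fix integers $k,r\ge1$ and a load $\rho\in(0,1)$. Put $\alpha=k+r$, so that $R=k/\alpha$.

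\begin{assumption}[Finite catalog]
There are $N=\Delta m$ files, where $\Delta\ge1$. File $f$ has one block on each server of a fixed set $A_f$ of $\alpha$ servers, and any $k$ of its blocks recover it. The files are requested according to independent Poisson processes of rate $\omega=\rho/(k\Delta)$ each.
\end{assumption}

The total request rate is $\lambda=\rho m/k$. We call $(A_f)$ the {\em catalog}. In a {\em random catalog} the sets $A_f$ are independent and uniform, which is the placement rule of \cite{SBB17}. The {\em complete catalog} contains every set of $\alpha$ servers exactly once. It gives each request a fresh uniform placement, so it is the symmetric model of \cite{SBB17}. Files are called {\em disjoint} if their server sets are disjoint.

When file $f$ is requested, the delivery policy chooses $k$ servers of $A_f$ and adds one block to each of their queues. Let $W_i(t)$ be the workload of server $i$, with $W(0)=0$. A policy is {\em online} if its choices depend only on the catalog, the requests so far, and independent randomness. We use two policies from \cite{SBB17}.

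{\em Balanced Random ($\BR$):} Choose $k$ servers of $A_f$ uniformly at random.

{\em Batch Sampling ($\BS$):} Choose the $k$ least loaded servers of $A_f$, breaking ties at random. Since no server holds two blocks of a file, this coincides with the water-filling policy of \cite{SBB17}.

We study one additional request of $K$ chunks, where $3\le K\le m-r$. Its $K+r$ blocks lie on a uniform set of distinct servers, independent of everything else. For $K=m-r$ it is simply a file spread over the whole cluster. If it arrives at time $t$, its smallest possible delay is
\[
D^K(t)=1+\text{the $K$th smallest $W_i(t)$ among its servers},
\]
and this is its delay under $\BS$. All probabilities and expectations concerning delays are for a given catalog.

Logarithms are natural, and $L_1,L_2$ are as in \eqref{eq:L}. Throughout, $\eps\in(0,R)$ is fixed. The constants $c,C,\Delta_0,K_0,m_0$ are positive and depend only on $k,r,\rho,\eps$, unless stated otherwise. The values of $c$ and $C$ may change from line to line. We put
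\[
\rho_1=\frac{1+\rho}2,\qquad \rho_2=\frac{3+\rho}4,\qquad \delta=\frac{\log\Delta}{\Delta}.
\]
For a set $S$ of servers, let
\begin{align*}
\Lambda_j(S)&=\omega\,\#\{f:|A_f\cap S|\ge j\},\\
F(S)&=\omega\sum_f(|A_f\cap S|-r)^+ .
\end{align*}
Thus $F(S)$ is the rate of the blocks that no policy can keep out of $S$.

\begin{definition}
Let $C_1=e^22^\alpha$ and $u_*=\min(m,\Delta)^{-1/(2\alpha)}$. A catalog is {\em typical} if the following hold for every nonempty $S$, with $u=|S|/m$, and for every server $i$.
\begin{itemize}
\item[(T1)] $\Lambda_j(S)\le C_1(u^{j-1}+\delta)|S|$ for $j\in\{2,r+1\}$.
\item[(T2)] $F(S)\le\rho_1|S|$.
\item[(T3)] If $u\ge u_*$, then $\Lambda_j(S)\ge\frac\lambda2(u/2)^j$ for $j\in\{r+1,\alpha\}$.
\item[(T4)] If $\Delta\ge\log^2m$, then $\Lambda_1(\{i\})\le(1+\log^{-1/4}m)\rho/R$.
\end{itemize}
\end{definition}

The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:typical}
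A random catalog is typical with probability tending to $1$ as $m\to\infty$, uniformly in $\Delta\ge\Delta_0$. The complete catalog is typical for $m\ge m_0$.
\end{lemma}

\section{Lower Bounds for All Delivery Policies}\label{sec:lower}

We use the Chernoff bound $\Pr(X\le EX/2)\le e^{-EX/8}$. It holds for binomial, Poisson and hypergeometric variables; for the last case see \cite{Hoe63}.

\subsection{Bursts of requests for one file}

\begin{lemma}\label{lem:burst}
Let $0<\eta<1/(4\alpha)$, let $K$ be large enough in terms of $\eta$ and $r$, and put
\[
n=\left\lfloor\frac{(1-4\eta)\log K}{\log(2/(\eta\omega))}\right\rfloor .
\]
Suppose that at time $t-\eta n\ge0$ we are given at least $mK^{-2\eta}$ disjoint files, all of whose servers have workload at least $x$. Suppose that these files are selected independently of later requests. Then, under any policy,
\[
D^K(t)\ge x+(R-\eta)n
\]
with conditional probability at least $1-2\exp(-K^{2\eta}/16)$.
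\end{lemma}

\begin{IEEEproof}
Cut $(t-\eta n,t]$ into $n$ intervals of length $\eta$. A given file is requested in each of them with probability at least $(\eta\omega/2)^n\ge K^{-1+4\eta}$. These events are independent across files. Since $m\ge K$, they occur for at least $mK^{-1+2\eta}/2$ of the given files, except with probability $\exp(-K^{2\eta}/8)$.

The $\alpha$ servers of such a file receive at least $kn$ blocks and complete at most $\alpha\eta n$ units of work. One of them therefore has workload at least $x+(R-\eta)n$ at time $t$. Different files give different servers. The number of these servers met by the large request is hypergeometric with mean at least $K^{2\eta}/2$. It exceeds $r$ except with probability $\exp(-K^{2\eta}/16)$, and then the request has to use one of them.
\end{IEEEproof}

\begin{proposition}\label{prop:any}
Consider any catalog with $\Delta\ge1$ that contains $\beta m$ disjoint files, where $\beta>0$. Under any policy, even one that knows the future requests for the $N$ files,
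\[
E[D^K(t)]\ge(R-\eps)\frac{\log K}{\log(C\Delta)}-C
\]
for all $t\ge\log K$. Here $C$ also depends on $\beta$.
\end{proposition}

\begin{IEEEproof}
For bounded $K$ there is nothing to prove. Otherwise apply Lemma~\ref{lem:burst} to these files, with $x=0$ and $\eta$ small.
\end{IEEEproof}

If no server stores more than $b\Delta$ blocks, a greedy choice gives $m/(\alpha b)$ disjoint files. A random catalog also satisfies the hypothesis with high probability, for every $\Delta\ge1$ and some $\beta=\beta(\alpha)$. Indeed, for large $m$, each of its first $\lfloor m/(2\alpha)\rfloor$ files avoids all earlier ones with conditional probability at least $3^{-\alpha}$.

\subsection{Adding the two costs}

Ordinary traffic raises many servers to a level close to $L_1$, whatever the policy does. Bursts can then start from that level.

\begin{theorem}\label{thm:lower}
Consider a typical catalog with $m\ge m_0$ and $\Delta\ge\Delta_0$. Under every online policy, for $3\le K\le m-r$ and $t\ge1+\log K$,
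\[
E[D^K(t)]\ge L_1+(R-\eps)L_2-C.
\]
\end{theorem}

\begin{IEEEproof}
We may assume $K\ge K_0$. Take $\eta$ small in terms of $\eps$, and $n$ as in Lemma~\ref{lem:burst}. For a small constant $c_0=c_0(k,r,\rho)\le1$, define
\[
u_0=1,\qquad u_j=c_02^{-j}u_{j-1}^{r+1}.
\]
Then $\log(1/u_j)\le C(r+1)^j$. Put $\kappa=\min(K,\Delta)$, and let $J$ be the largest index with $u_J\ge\kappa^{-\eta}$. We have
\[
\log_{r+1}\log\kappa-C\le J\le\log K .
\]
Also $u_J\ge2u_*\ge m^{-1/2}$ when $m_0$ and $\Delta_0$ are large.

Starting at time $t-\eta n-1$, consider consecutive phases $j=1,\dots,J$ of lengths $2^{-j}$. Let $H_0$ be the set of all servers. Let $H_j$ consist of the servers of $H_{j-1}$ that receive a block in phase $j$.

Suppose that $|H_{j-1}|\ge u_{j-1}m$. During phase $j$, let $S$ be the part of $H_{j-1}$ that has not yet received a block in this phase. Until $u_jm$ servers have left $S$, its density is at least $u_{j-1}/2\ge u_*$. The set $S$ is determined by the past, since the policy is online. By (T3), requests with at least $r+1$ servers in $S$ arrive at rate at least
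\[
\frac\lambda2(u_{j-1}/4)^{r+1}\ge2^{j+1}u_jm,
\]
provided $c_0$ is small. Each of them removes a server from $S$. Comparing with a Poisson variable of mean $2u_jm$, we find that $|H_j|<u_jm$ has conditional probability at most $e^{-\sqrt m/4}$.

Hence $|H_J|\ge u_Jm$, except with probability $Je^{-\sqrt m/4}$. Every server of $H_J$ received $J$ blocks within one unit of time. Its workload at time $t-\eta n$ is therefore at least $J-1$.

Take a maximal family of disjoint files stored inside $H_J$. By (T3) with $j=\alpha$, it leaves fewer than $u_*m$ servers of $H_J$ uncovered. So it has at least $u_Jm/(2\alpha)\ge mK^{-2\eta}$ members, and Lemma~\ref{lem:burst} applies. Since $J+n\le2\log K$, the exceptional events cost only a constant, and
\[
E[D^K(t)]\ge J+(R-\eta)n-C .
\]
For large $\Delta_0$ we have $n\ge(1-5\eta)L_2-1$. Finally,
\[
L_1-\log_{r+1}\log\kappa=(\log_{r+1}L_2)^+\le\eta L_2+C .
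\]
The theorem follows if $7\eta\le\eps$.
\end{IEEEproof}

\section{Expansion and Delay Bounds for Batch Sampling}\label{sec:BS}

Let $S$ be the set of servers whose workload is above some level. A request for $f$ sends exactly $(|A_f\cap S|-r)^+$ blocks to $S$ under $\BS$. Write $\nu_i$ for the rate at which server $i$ receives blocks in the current state. Integrating over level sets gives, for every nondecreasing $\psi\ge0$,
\begin{equation}\label{eq:cake}
\sum_i\nu_i\psi(W_i)=\int_0^\infty F(\{i:\psi(W_i)>z\})\,dz .
\end{equation}
By (T1), a fraction $u$ of servers above one level sustains a fraction of order at most $u^{r+1}+\delta u$ above the next level. The two terms lead to $L_1$ and $L_2$, respectively. The Appendix turns this into a proof of the following bound.

\begin{theorem}\label{thm:BS}
Consider a typical catalog with $m\ge m_0$ and $\Delta\ge\Delta_0$. Under $\BS$, for $3\le K\le m-r$ and all $t\ge0$,
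\[
E[D^K(t)]\le L_1+(1+\eps)L_2+C.
\]
\end{theorem}

The theorem allows $\Delta$ to be constant. In that case some servers of a random catalog store far more than their share of the blocks.

\section{The Exact Coefficient}\label{sec:sharp}

Theorems~\ref{thm:lower} and~\ref{thm:BS} leave a factor $1/R$ in the coefficient of $L_2$. The argument for Theorem~\ref{thm:BS} only counts the servers above each level, and it charges one repeated request per level. To charge $1/R$ requests per level, we need joint tail bounds for several servers. We obtain them for policies that never load any server at a rate close to $1$.

{\em Guarded Batch Sampling ($\GS$):} Fix a threshold $h$. Call a file {\em hot} if one of its servers has workload above $h$. The {\em tentative rule} uses $\BS$ for hot files and $\BR$ for the others. The current state is an {\em alarm} if the tentative rule would send blocks to some server at a rate above $\rho_2$. Policy $\GS$ uses $\BR$ in alarm states and the tentative rule in all other states.

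This policy is online. It uses the catalog and the whole workload vector, and it does not depend on $K$.

\begin{theorem}\label{thm:sharp}
There is a threshold $h=h(k,r,\rho)$ with the following property. Consider a typical catalog with $m\ge m_0$ and $\Delta\ge\log^2m$. Under $\GS$, for $3\le K\le m-r$ and all $t\ge0$,
\[
E[D^K(t)]\le L_1+(R+\eps)L_2+C.
\]
If $\rho<R$, the same bound holds under $\BS$.
\end{theorem}

The proof is in the Appendix. Here we give its combinatorial part.

\begin{definition}
A {\em profile} $y$ consists of a set $S(y)$ of servers and levels $y_i\ge0$ for $i\in S(y)$. Put $|y|=\sum_iy_i$.

Let $B\subseteq S(y)$ with $1\le|B|\le k$. Let $U$ be a set of $0$ or $r$ servers, disjoint from $B$. The profile $y^{B,U}$ is obtained as follows. Subtract $1$ from the levels on $B$. Give each $j\in U$ the level $\max(y_j,\max_{i\in B}y_i-1)$, where $y_j=-\infty$ for $j\notin S(y)$. Then delete all negative levels.
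\end{definition}

A profile stands for a list of lower bounds on workloads. Suppose that a request routed by $\BS$ lifts the servers of $B$ over their bounds and skips the servers of $U$. Then the bounds $y^{B,U}$ held just before that request.

For a nonempty profile, define
\[
\Psi(y)=\max_{T\subseteq S(y),\ 1\le|T|\le\alpha}\Big(|T|+\frac1{|T|}\sum_{i\in T}y_i\Big),
\]
and put $\Psi=-\infty$ for the empty profile. The value $\Psi(y)$ is within $\alpha$ of the highest level. One backward step can lower the highest level by $1$. The next lemma shows that a backward step of $\BS$ lowers $\Psi$ by at most $R$.

\begin{lemma}\label{lem:psi}
Let $\Psi(y)\ge2\alpha$, and let $T$ attain the maximum.
\begin{itemize}
\item[(i)] $y_i\ge\Psi(y)-2|T|+1$ for all $i\in T$.
\item[(ii)] If $B\cap T=\emptyset$, then $\Psi(y^{B,U})\ge\Psi(y)$.
\item[(iii)] If $|U|=r$, then $\Psi(y^{B,U})\ge\Psi(y)-R$.
\end{itemize}
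\end{lemma}

\begin{IEEEproof}
Write $\Psi=\Psi(y)$ and $s=|T|$. The levels on $T$ sum to $s\Psi-s^2$. Those on $T\setminus\{i\}$ sum to at most $(s-1)\Psi-(s-1)^2$. Subtracting gives (i). In (ii), no level on $T$ decreases.

For (iii), we may assume that $j=|B\cap T|\ge1$. Write $y'=y^{B,U}$. By (i), every server of $T\cup U$ has level at least $\Psi-2s\ge0$ in $y'$. Add $v=\min(|U\setminus T|,\alpha-s)$ servers of $U\setminus T$ to $T$, and call the result $T'$. Its size is $s'=s+v$.

Either $s'=\alpha$, or $T'$ contains both $U$ and $B\cap T$, in which case $s'\ge r+j$. Since $j\le k$, both cases give $j/s'\le R$. Now
\begin{align*}
(s')^2+\sum_{i\in T'}y'_i&\ge(s+v)^2+s\Psi-s^2-j+v(\Psi-2s)\\
&=s'\Psi-j+v^2 .
\end{align*}
Dividing by $s'$ proves (iii).
\end{IEEEproof}

\section{Scaling Regimes}\label{sec:regimes}

\subsection{Impact of the Number of Files}

The complete catalog has $\Delta\ge(m-1)/2$ for large $m$, and hence $L_2\le2$. Let $D^K_{\rm sym}$ be the delay under $\BS$ for this catalog. Theorems~\ref{thm:lower} and~\ref{thm:BS} give
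\[
E[D^K_{\rm sym}(t)]=L_1+O(1),\qquad t\ge1+\log K .
\]
For any other typical catalog with $\Delta\ge\Delta_0$, the same theorems show that under $\BS$
\[
(R-\eps)L_2-C\le E[D^K]-E[D^K_{\rm sym}]\le(1+\eps)L_2+C .
\]
This proves the following statement.

\begin{corollary}\label{cor:files}
Consider $\BS$ on a sequence of typical catalogs with $\Delta\ge\Delta_0$, $K\to\infty$, $K\le m-r$ and $t\ge1+\log K$.
\begin{enumerate}
\item $E[D^K]-E[D^K_{\rm sym}]$ is bounded if and only if $\log\Delta=\Omega(\log K)$.
\item $E[D^K]/E[D^K_{\rm sym}]\to1$ if and only if
\[
\frac{\log\Delta\cdot\log\log K}{\log K}\to\infty .
\]
\item If $\Delta$ is bounded, then $E[D^K]=\Theta(\log K)$.
\end{enumerate}
\end{corollary}

For a file spread over the whole cluster, a bounded error thus requires $m^{1+\Omega(1)}$ files. With $m\log^2m$ files the delay is still of order $\log m/\log\log m$, while the symmetric model predicts order $\log\log m$.

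Files that share a server set act as one file with their combined request rate. So $N$ can also be read as a number of equally loaded server sets. Some systems keep this number small on purpose, to make data loss less frequent \cite{CRS13}. Proposition~\ref{prop:any} gives a delay cost of that choice.

\subsection{Impact of the Code}

For typical catalogs with $\Delta\ge\log^2m$, Theorems~\ref{thm:lower} and~\ref{thm:sharp} show that the least mean delay of an online policy is
\[
(1+o(1))\left(\frac{\log\log K}{\log(r+1)}+\frac{k}{k+r}\cdot\frac{\log K}{\log\Delta}\right)
\]
as $K\to\infty$, with $k$, $r$ and $\rho$ fixed. The first term depends on the code only through the number $r$ of spare blocks. Judging by the symmetric model, one could therefore increase $k$ at fixed $r$ and save storage at no first-order cost in delay. This is false when the second term dominates. The delay is then inversely proportional to the storage overhead $(k+r)/k$.

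\section{Conclusions}\label{sec:concl}

In a cluster loaded by small, equally popular files, a fixed placement adds a term of order $\log K/\log\Delta$ to the delay of a request of $K$ chunks. No delivery policy removes this term, and batch sampling is optimal up to its coefficient. The sub-logarithmic delays of the symmetric model therefore need a number of files per server that grows with the request.

Two ranges remain in which we only know that the coefficient lies between $R$ and $1$. One is $\BS$ at loads $\rho\ge R$. The other is $\Delta<\log^2m$, for $\BS$ and for the best policy. We have also not treated unequal popularities, or large files that carry a positive share of the load, as they do in the simulations of \cite{SBB17}.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:typical}}

Fix $S$, and let $s=|S|=um$. The number $X_j$ of files with at least $j$ servers in $S$ is binomial. We have $EX_j\le2^\alpha u^jN$. If $s\ge2\alpha$ and $j\le\alpha$, we also have $EX_j\ge(u/2)^jN$.

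{\em (T1).} Let $j\ge2$ and $x=C_1Nu(u^{j-1}+\delta)$. Since $\omega Nu\le s$, it is enough to show that $X_j\le x$. We have $x\ge4s\log\Delta$ and
\[
\Pr(X_j\ge x)\le(eEX_j/x)^x\le\exp\big(-x(1+\log^+(\delta/u))\big).
\]
For $\Delta\ge e$,
\begin{align*}
\log(e/u)&\le1+\log\Delta+\log^+(\delta/u)\\
&\le2(1+\log^+(\delta/u))\log\Delta .
\end{align*}
So the probability is at most $(u/e)^{2s}$. There are at most $(e/u)^s$ sets of size $s$, and $\sum_{s=1}^m(s/(em))^s\to0$.

{\em (T2).} Take $\Delta_0$ so large that $\delta\le1/(4kC_1)$. If $u\le1/(4kC_1)$, then (T1) gives $F(S)\le k\Lambda_{r+1}(S)\le s/2$.

For larger $u$, note that $(j-r)^+\le Rj$ for $0\le j\le\alpha$. Hence $EF(S)\le\lambda R\alpha u=\rho s$. The variable $F(S)$ is a sum of $N$ independent terms in $[0,1/\Delta]$. By Hoeffding's inequality it exceeds $\rho_1s$ with probability at most $e^{-cN}$. This is at most $e^{-m}$ for large $\Delta_0$, and there are only $2^m$ sets.

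{\em (T3).} If $u\ge u_*$, then $s\ge\sqrt m\ge2\alpha$ for large $m$. So $EX_j\ge2^{-\alpha}m\sqrt\Delta\ge8m$ for large $\Delta_0$. Then $X_j\le EX_j/2$ has probability at most $e^{-m}$, and we again sum over all sets.

{\em (T4).} The number of files on a server is binomial with mean $\alpha\Delta$, and $\omega\alpha\Delta=\rho/R$. By Chernoff's bound, (T4) fails at a given server with probability at most $\exp(-\frac13\log^{3/2}m)=o(1/m)$.

In the complete catalog, each of the quantities above equals its mean for a random catalog of the same size. These means satisfy (T1)--(T4) for large $m$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:BS}}

Every workload at time $t$ is at most the number of requests up to time $t$. All expectations below are therefore finite.

{\em Exponential moments.} Choose $\gamma>0$ such that $\rho_1(e^\theta-1)\le\rho_2\theta$ for $0<\theta\le4\gamma$. For such $\theta$, let $Z_\theta=m^{-1}\sum_ie^{\theta W_i}$. Between requests, $Z_\theta$ has derivative at most $-\theta(Z_\theta-1)$. By \eqref{eq:cake} and (T2), requests increase it at mean rate at most $\rho_1(e^\theta-1)Z_\theta$. Its drift is thus at most $\theta-\theta(1-\rho_2)Z_\theta$, and
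\begin{equation}\label{eq:Z}
E[Z_\theta(t)]\le z_0:=1/(1-\rho_2),\qquad t\ge0 .
\end{equation}
This proves the theorem for bounded $K$, so assume $K\ge K_0$.

{\em Fluctuations.} Let $V=m^{-1}\sum_i\psi(W_i)$, where $\psi$ is nondecreasing and $0\le\psi(w)\le e^{\gamma w}$. Let $M$ be the compensated sum of the jumps of $V$ at request times. We claim that, for each fixed $a>0$,
\begin{equation}\label{eq:noise}
\Big\|\int_0^te^{-a(t-s)}dM_s\Big\|_4\le Cm^{-1/2},
\end{equation}
uniformly in $t$ and $\psi$.

We use Kunita's inequality \cite[Theorem~4.4.23]{App09}. Let $H$ be predictable, and integrate it against a compensated Poisson measure of intensity $\mu$. The inequality bounds the fourth moment of the result by a constant times
\[
E\Big[\Big(\int H^2d\mu\Big)^2\Big]+E\int H^4d\mu .
\]
A jump of $V$ is at most $e^\gamma m^{-1}\sum e^{\gamma W_i}$, where the sum runs over the $k$ chosen servers. By \eqref{eq:cake} and (T2), the $q$th powers of the jumps accumulate at mean rate at most $Cm^{1-q}Z_{q\gamma}$, for $q=2,4$. Since $Z_{2\gamma}^2\le Z_{4\gamma}$, \eqref{eq:noise} follows from \eqref{eq:Z}.

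The drift bound for $Z_\gamma$, variation of constants, and \eqref{eq:noise} with $a=\gamma(1-\rho_2)$ give
\begin{equation}\label{eq:base}
\|(Z_\gamma(t)-z_0)^+\|_4\le Cm^{-1/2}.
\end{equation}

{\em A recursion over levels.} Put
\begin{equation}\label{eq:deltaK}
\delta_K=\max(\delta,K^{-1/20}).
\end{equation}
For a constant $x_0>0$ chosen below, and for $j\ge0$, let
\[
\psi_j(w)=e^{\gamma(w-x_0-j)}\ind{w>x_0+j},\quad V_j=\frac1m\sum_i\psi_j(W_i).
\]
Between requests, $e^{\gamma t}V_j(t)$ does not increase. For $j\ge1$, a block sent to server $i$ raises $mV_j$ by at most $\psi_j(W_i+1)=\psi_{j-1}(W_i)$. Each set $\{i:\psi_{j-1}(W_i)>z\}$ with $z\ge0$ has density at most $\min(V_{j-1},1)$.

Now use \eqref{eq:cake}, (T1) and $F\le k\Lambda_{r+1}$. They show that requests raise $V_j$ at mean rate at most $\gamma\Gamma(V_{j-1})$, where
\[
\Gamma(v)=C_2\,v\,(\min(v,1)^r+\delta_K)
\]
and $C_2=\max(1,kC_1/\gamma)$. Hence
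\begin{equation}\label{eq:rec}
V_j(t)\le\int_0^t\gamma e^{-\gamma(t-s)}\Gamma(V_{j-1}(s))\,ds+\xi_j(t).
\end{equation}
Here $E\xi_j(t)=0$, and $\|\xi_j(t)\|_4\le Cm^{-1/2}$ by \eqref{eq:noise}. We take $\Delta_0$ and $K_0$ so large that $3C_2\delta_K\le1/2$.

{\em The first $L_1$ levels.} Let
\[
a_j=\max\big(\delta_K,\ e^{-(r+1)^j}/(2C_2)\big).
\]
Since $\Gamma(v)\le2C_2\max(v^{r+1},\delta_Kv)$, we have $\Gamma(a_{j-1})\le a_j$. Choose $x_0$ with $e^{-\gamma x_0}z_0\le1/(2eC_2)$. Put
\[
d_j=\sup_t\|(V_j(t)-a_j)^+\|_4 .
\]
As $V_0\le e^{-\gamma x_0}Z_\gamma$, \eqref{eq:base} gives $d_0\le Cm^{-1/2}$. The function $\Gamma$ is increasing, with Lipschitz constant at most $C_2(r+2)$. So \eqref{eq:rec} gives $d_j\le Cd_{j-1}+Cm^{-1/2}$.

For $J=\lceil L_1\rceil$ we conclude that $a_J=\delta_K$ and $d_J\le(\log m)^Cm^{-1/2}$. Since $\delta_K\ge m^{-1/20}$,
\[
E\big[V_J\ind{V_J>2\delta_K}\big]\le2d_J^4\delta_K^{-3}\le1/m
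\]
for $m\ge m_0$.

{\em The remaining levels.} For $j>J$ we have $V_{j-1}\le V_J$. Therefore
\[
\Gamma(V_{j-1})\le3C_2\delta_KV_{j-1}+2C_2V_J\ind{V_J>2\delta_K}.
\]
Take expectations in \eqref{eq:rec} and iterate, starting from $EV_J\le1$. This gives
\[
\sup_tE[V_{J+n}(t)]\le(3C_2\delta_K)^n+4C_2/m .
\]
Let $n$ be the least integer with $(3C_2\delta_K)^n\le1/K$. For large $\Delta_0$ and $K_0$, we have $n\le(1+\eps)L_2+C$.

Finally, $(w-x_0-j)^+\le\psi_j(w)/\gamma$. Summing over the $K+r$ uniformly chosen servers of the large request, we get
\[
E[D^K(t)]\le1+x_0+J+n+\frac{K+r}{\gamma}E[V_{J+n}(t)].
\]
The last term is at most a constant. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:sharp}}

For large $m$, (T4) gives $\Lambda_1(\{i\})\le\rho_1/R$. In particular, $\BR$ loads each server at rate at most $\rho_1$. We use the following two properties of the policy, where $\hat\rho<1$ is a constant.
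\begin{itemize}
\item[(A)] In every state, each server receives blocks at rate at most $\hat\rho$.
\item[(B)] Outside alarm states, hot files are routed by $\BS$.
\end{itemize}
Policy $\GS$ has them with $\hat\rho=\rho_2$. If $\rho<R$, then by (T4) policy $\BS$ has them with $\hat\rho=(1+\rho/R)/2$, for any $h$ and with no alarm states.

{\em Step 1: a rough joint tail bound.} Choose $\theta>0$ with
\[
\theta':=\hat\rho(e^{k\theta}-1)/k<\theta .
\]
Put $\gamma=\theta/2$. Then also $\hat\rho e^\gamma<\hat\rho+\gamma$.

Let $Y_i(l)$ count the blocks sent to server $i$ during $[t-l,t]$. If $W_i(t)>w\ge0$, then $Y_i(l)>w+l-1$ for some integer $l\ge1$. A request brings $k$ blocks, and $e^{\theta j}-1\le j(e^{k\theta}-1)/k$ for $0\le j\le k$. By (A) and the exponential supermartingale of a counting process,
\[
E\exp\Big(\theta\sum_{i\in S}Y_i(l_i)\Big)\le\exp\Big(\theta'\sum_{i\in S}l_i\Big)
\]
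for all $S$ and all $(l_i)$. Apply Markov's inequality and sum over $(l_i)$. This gives
\[
\Pr(W_i(t)>w_i\text{ for all }i\in S)\le\prod_{i\in S}Ce^{-\theta w_i}.
\]
For a profile $y$, define
\[
P_t(y)=\Pr\big(W_i(t)>x_1+y_i\text{ for all }i\in S(y)\big).
\]
We can choose the constant $x_1>0$, independently of $h$, so that
\begin{equation}\label{eq:rough}
P_t(y)\le\exp(-|S(y)|-2\gamma|y|).
\end{equation}
Write $h=x_1+h_1$, where $h_1$ will be a large constant.

{\em Step 2: alarms are rare.} Let $I_j=\ind{W_j(t)>h}$, and let $a_{ij}=\Lambda_2(\{i,j\})$ for $j\ne i$. Then $\sum_ja_{ij}\le\alpha/R$. By (T1) and $\Delta\ge\log^2m$, we have $a_{ij}\le a:=\log^{-3/2}m$ for large $m$.

Consider a file stored on $i$ whose other servers all have workload at most $h$. If $W_i\le h$, the tentative rule routes it by $\BR$. If $W_i>h$, the rule routes it by $\BS$, which skips $i$. So the tentative rate at $i$ is at most $\rho_1+\sum_ja_{ij}I_j$.

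We have $e^{a_{ij}I_j/a}\le1+2a_{ij}I_j/a$. Expanding the product over $j$ and using \eqref{eq:rough} gives
\[
E\exp\Big(\sum_j\frac{a_{ij}I_j}{a}\Big)\le\exp\Big(\frac{2\alpha e^{-\theta h_1}}{Ra}\Big).
\]
For large $h_1$ and $m$, Markov's inequality and a sum over $i$ now yield
\begin{equation}\label{eq:alarm}
\Pr(\text{alarm at time }t)\le me^{-(\rho_2-\rho_1)/(2a)}\le m^{-4}.
\end{equation}

{\em Step 3: a backward inequality.} Fix $t$ and a profile $y$ with support $S$ of size $s$, where $1\le s\le\sqrt m$. For $0\le v\le t$, let $z=z(v)$ be the profile with levels $z_i=y_i+t-v$ on $S$. Put $p(v)=P_v(z(v))$. Then $p(0)=0$ and $p(t)=P_t(y)$.

Once the event defining $p(v)$ holds, it holds up to time $t$. It can begin to hold only at a request. So $p$ is absolutely continuous, and $p'(v)$ is the mean rate of such requests.

At such a request, say for file $f$, let $B\subseteq S$ be the set of servers whose bounds failed just before it. The set $B$ is nonempty. All its servers are chosen, and each had workload above $x_1+z_i-1$. So the bounds $z^{B,\emptyset}$ held before the request.

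Call $i\in S$ {\em high} if $z_i\ge h_1+1$, and {\em low} otherwise. If $B$ contains a high server, then $f$ is hot. Outside alarm states, (B) then shows that the bounds $z^{B,U}$ held, where $U$ is the set of the $r$ skipped servers. The following cases cover all possibilities.

\begin{itemize}
\item[(a)] $B=\{i\}$ with $i$ low. By (A), this contributes at most $\hat\rho\,[P_v(z^{\{i\},\emptyset})-P_v(z)]$ for each such $i$.
\item[(b)] $A_f\cap S=B=\{i\}$ with $i$ high, and there is no alarm. The files concerned have total rate at most $s/R$.
\item[(c)] $|A_f\cap S|\ge2$, and either all of $B$ is low or there is no alarm. We take $U=\emptyset$ if all of $B$ is low, and the skipped set otherwise. Let $\delta_K$ be as in \eqref{eq:deltaK}. Since $s/m\le\delta_K$, (T1) bounds the total rate of these files by $2C_1\delta_Ks$.
\item[(d)] There is an alarm. The files meeting $S$ have total rate at most $s/R$. By \eqref{eq:rough}, \eqref{eq:alarm} and the Cauchy--Schwarz inequality, the contribution is at most $Csm^{-2}e^{-\gamma|z|}$.
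\end{itemize}

Each file admits at most $3^\alpha$ pairs $(B,U)$. Adding $\hat\rho sp(v)$ to both sides, we obtain
\begin{multline}\label{eq:back}
p'(v)+\hat\rho sp(v)\le\hat\rho\sum_{i\text{ low}}P_v(z^{\{i\},\emptyset})+\hat\rho\sum_{i\text{ high}}P_v(z)\\
+\omega\sum_{(f,B,U)}P_v(z^{B,U})+Csm^{-2}e^{-\gamma|z|}.
\end{multline}
The last sum runs over the triples of cases (b) and (c).

{\em Step 4: a potential.} By \eqref{eq:rough} the theorem holds for bounded $K$, so assume $K\ge K_0$. Put
\[
b=\log(1/\delta_K),\qquad\sigma=\frac{\eps b}{2k},\qquad\zeta=(1-\eps)b .
\]
Define $g_n=0$ for integers $n\le0$, and
\[
g_n=g_{n-1}+\min(\sigma,\,1+rg_{n-1}),\qquad n\ge1 .
\]
By induction, $g_n\ge\min(\sigma,(r+1)^{n-1})$ for $n\ge1$. Once the sequence reaches $\sigma$, all further increments equal $\sigma$. Let $n_0$ be the first index with $g_{n_0}\ge b$. Since $\sigma\le\log K$, we have $n_0\le L_1+C$.

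Put $h_2=h_1+n_0+2\alpha$, and define
\begin{align*}
G(z)&=\sum_{i\in S(z)}g_{\lfloor z_i-h_1\rfloor}+\frac\zeta R\,(\Psi(z)-h_2)^+,\\
\Phi(z)&=e^{-\gamma|z|}\big(e^{-G(z)}+1/m\big).
\end{align*}
We bound $\Phi(z')/\Phi(z)$ for each profile $z'=z^{B,U}$ in \eqref{eq:back}.

First consider the last term of $G$. By Lemma~\ref{lem:psi}(ii), it can decrease only if $\Psi(z)>h_2$ and $B$ meets a maximizing set. By Lemma~\ref{lem:psi}(i), $B$ then contains a server $i$ with
\begin{equation}\label{eq:top}
z_i\ge h_1+n_0+1 .
\end{equation}
This server is high, so $|U|=r$. By Lemma~\ref{lem:psi}(iii), the term decreases by at most $\zeta$.

In case (a), $G$ does not decrease. Hence $\Phi(z')\le e^\gamma\Phi(z)$.

In case (b), let $n=\lfloor z_i-h_1\rfloor\ge1$. The $r$ servers of $U$ are outside $S$, and they enter the profile at level $z_i-1\ge h_1$. So $|z'|\ge|z|+h_1-1$, and the sum in $G$ decreases by
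\[
g_n-(r+1)g_{n-1}=\min(\sigma-rg_{n-1},1).
\]
This is at most $1$. If \eqref{eq:top} holds, it is at most $\sigma-b\le-\zeta$, which offsets the last term. So $G$ decreases by at most $1$, and $\Phi(z')\le e^{1+\gamma-\gamma h_1}\Phi(z)$.

In case (c), $|z'|\ge|z|-k$, and $G$ decreases by at most $k\sigma+\zeta=(1-\eps/2)b$. Hence $\Phi(z')\le e^{k\gamma}\delta_K^{\eps/2-1}\Phi(z)$.

{\em Step 5: comparison.} Fix a horizon $\tau$, and let
\[
M=\max\Big(1,\ \sup_{t\le\tau}\sup_y\frac{P_t(y)}{\Phi(y)}\Big).
\]
This is finite. Indeed, for fixed $m$, $-\log\Phi(y)$ grows at most linearly in $\max_iy_i$, while workloads up to time $\tau$ are bounded by a Poisson variable.

By Steps 3 and 4, the right side of \eqref{eq:back} is at most
\[
Ms\,\Phi(z)\Big[\hat\rho e^\gamma+Ce^{-\gamma h_1}+C\delta_K^{\eps/2}+C/m\Big].
\]
Here $C$ depends only on $k,r,\rho$. Choose $h_1$ large in terms of these parameters, and then choose $K_0$ and $m_0$ large. Note that $\delta_K$ is then small, because $\Delta\ge\log^2m$. The bracket is now at most $\chi(\hat\rho+\gamma)$ for a constant $\chi<1$.

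Since $G$ is nondecreasing in the levels, $\Phi(z(v))\le e^{-\gamma s(t-v)}\Phi(y)$. Integrating \eqref{eq:back} gives, for $t\le\tau$,
\begin{align*}
P_t(y)&\le\chi M\Phi(y)\int_0^t(\hat\rho+\gamma)s\,e^{-(\hat\rho+\gamma)s(t-v)}dv\\
&\le\chi M\Phi(y).
\end{align*}
This covers all profiles with $1\le|S(y)|\le\sqrt m$. The empty profile has $P_t=1\le\Phi$. If $|S(y)|>\sqrt m$, then \eqref{eq:rough} gives $P_t(y)\le e^{-\gamma|y|}/m\le\Phi(y)$. Therefore $M\le\max(1,\chi M)$, and so $M=1$. As $\tau$ is arbitrary, $P_t\le\Phi$ for all $t$.

{\em Step 6: the delay.} A profile with a single server at level $w$ has $\Psi=w+1$. Let $w^*=h_2+R\zeta^{-1}\log K$. For every server $i$ and every $w\ge w^*$,
\[
\Pr(W_i(t)>x_1+w)\le2e^{-\gamma w}/K .
\]
Integrate over $w\ge w^*$ and sum over the $K+r$ servers of the large request. This gives
\[
E[D^K(t)]\le1+x_1+w^*+C\le L_1+\frac{R\log K}{(1-\eps)b}+C .
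\]
For large $m$ we have $(\log K)/b\le(1+\eps)L_2+20$. Replacing $\eps$ by a smaller value completes the proof. \hfill\IEEEQED

\end{document}
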